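# On optimal PAC learning algorithms for circuits with parity gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the time needed to PAC learn depth-four $GF_2$ circuits of bounded bottom degree, up to a logarithmic factor in the exponent and under a standard cryptographic assumption. Let $D=(n^k\log s)^{1/(k+1)}$. A sum of $s$ products of degree-$k$ polynomials over $\{0,1\}^n$ can be learned under any distribution in time $2^{O(D\log n)}$. Time $2^{\Omega(D)}$ is necessary unless the known algorithms for learning parity with low noise can be substantially improved. Our algorithm builds a decision list whose tests are found by Gaussian elimination. It also gives the first known $2^{o(n)}$ running times for linear-size formulas over the full binary basis and for linear-size constant-depth circuits with parity gates.

## 1 Introduction

In Valiant's Probably Approximately Correct (PAC) model [25], a learner must predict an unknown function $f:\{0,1\}^n\to\{0,1\}$ from random examples drawn from an arbitrary distribution. Memorizing examples succeeds in time roughly $2^n$. For an expressive class of functions, where polynomial time is too much to expect, there are two basic questions:

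1. Can the class be learned in time $2^{o(n)}$?

2. If so, what is the correct exponent?

Hellerstein and Servedio [14] surveyed the first question and found that low-degree polynomial threshold functions accounted for nearly all of the positive answers. That method cannot handle even one large parity gate. They therefore turned to generalized decision lists, used them to learn $s$-sparse $GF_2$ polynomials in time $n^{O((n\log s)^{1/2})}$, and suggested looking for other applications.

There has been much recent progress on classes built from threshold, AND and OR gates [2, 8]. For sparse $GF_2$ polynomials the bound of [14] remains the best known, and little has been established about deeper circuits with parity gates. In this paper we answer both questions for an infinite family of such classes. Table 1 summarizes the results.

| **Class of functions over $\{0,1\}^n$** | **Runtime** | **Lower bound from LPN** |
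|---|---|---|
| $s$-sparse $GF_2$ polynomials | $n^{O((n\log s)^{1/2})}$ [14] | see Question 17 |
| sums of $s$ products of degree-$k$ polynomials | $n^{O((n^k\log s)^{1/(k+1)})}$ | $2^{\Omega((n^k\log s)^{1/(k+1)})}$ |
| AND-depth 2, with $s\ge n$ AND/OR gates | $2^{\tilde O(n^{1/2}s^{1/4})}$ | $2^{n^{1-o(1)}}$ at $s=n^2$ |
| AND-depth $\Delta$, with $O(n)$ AND/OR gates | $2^{\tilde O(n^{1-2^{-\Delta}})}$ | |
| size-$O(n)$ formulas, full binary basis | $2^{O(n(\log\log n)^2/\log n)}$ | |

Table 1: PAC learning of classes with parity gates. Everything below the first row is proved in this paper. "LPN" is learning parity with noise.

Let $C_k(n,s)$ be the class of functions
$$f=\sum_{i=1}^{s}\ \prod_{j} p_{ij}\pmod 2,$$
where each $p_{ij}$ is a $GF_2$ polynomial of degree at most $k$ in $n$ variables. A product may have any number of factors. These are the depth-four ($\Sigma\Pi\Sigma\Pi$) circuits with top fan-in $s$ and bottom degree $k$. The class contains, for example, every parity of $s$ CNF formulas of width $k$. We assume throughout that $s\ge2$.

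**Theorem 1.** *The class $C_k(n,s)$ can be PAC learned in time $2^{O((n^k\log s)^{1/(k+1)}\log n)}$. If $s=\mathrm{poly}(n)$ and $k=o(\log n)$, it can be PAC learned in time $2^{o(n)}$.*

We know of no earlier $2^{o(n)}$-time algorithm even for $k=2$. Note that introducing a new variable for each monomial of degree at most $k$ is of no use here, since a square-root bound in $n^k$ variables is trivial once $k\ge2$.

Our second result shows that the exponent is correct for every $k$, including its dependence on $s$. It places no restriction on the learner's hypothesis. It rests on Assumption 12, which says that the known algorithms for low-noise LPN are optimal up to a constant factor in the exponent.

**Theorem 2.** *Fix $k\ge1$ and $\gamma>0$, and let $n^2\le s\le 2^{n^{1-\gamma}}$. Under Assumption 12, every PAC learning algorithm for $C_k(n,s)$ requires time $2^{\Omega((n^k\log s)^{1/(k+1)})}$.*

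For polynomial size the complexity is therefore $2^{\tilde\Theta(n^{k/(k+1)})}$. When $k=1$, the hard functions are sparse polynomials composed with an unknown invertible linear map.

The algorithm behind Theorem 1 applies unchanged to deeper circuits of moderate size. Consider circuits of NOT gates and unbounded fan-in AND, OR and XOR gates. The *AND-depth* of such a circuit is the largest number of AND and OR gates on a path.

**Theorem 3.** *For constant $\Delta$, circuits of AND-depth $\Delta$ with $s$ AND/OR gates and any number of XOR gates can be PAC learned in time $2^{O(n^{1/2}(n+s)^{1/2-2^{-\Delta}}\log s\log n)}$.*

**Theorem 4.** *Formulas of size $O(n)$ over the full binary basis, of any depth, can be PAC learned in time $2^{O(n(\log\log n)^2/\log n)}$. Formulas of size $o(n\log n/\log\log n)$ can be PAC learned in time $2^{o(n)}$. Both statements hold even if each leaf is an arbitrary parity.*

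Section 2 gives the algorithm, Section 3 proves the three upper bounds, and Section 4 proves the lower bound. Earlier work is discussed alongside the class or technique to which it is relevant.

## 2 Learning under arbitrary distributions

### 2.1 The learning model

The learner receives independent examples $(x,f(x))$, where $x$ is drawn from an unknown distribution $\mathcal D$ and $f$ belongs to a known class. Given $\epsilon$ and $\delta$, it must output, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$. The running time bounds both the time to produce $h$ and the time to evaluate it.

Our upper bounds are polynomial in $1/\epsilon$ and $\log(1/\delta)$, and we suppress this dependence. Our lower bounds hold for $\epsilon=\delta=1/10$. Logarithms are to base 2, and all polynomials are over $GF_2$.

**Fact 5.** *[5] Let $H$ be a finite class. With probability at least $1-\delta$ over $\frac1\epsilon\ln\frac{|H|}{\delta}$ examples, every $h\in H$ that agrees with all of the examples has error at most $\epsilon$.*

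### 2.2 The main technique: polynomial decision lists

A *degree-$D$ decision list* is a sequence $(q_1,b_1),\dots,(q_m,b_m),b_{m+1}$ of polynomials $q_i$ of degree at most $D$ and bits $b_i$. On input $x$ it outputs $b_i$ for the first $i$ with $q_i(x)=1$, or $b_{m+1}$ if there is no such $i$. This is a generalized decision list in the sense of [14]. The algorithm given there enumerates all possible tests, and here there are far too many. We will find the tests by linear algebra instead.

Let $S\subseteq\{0,1\}^n$ be nonempty. To *restrict $S$ at cost $c$* is to replace it by a nonempty set of the form $\{x\in S:q(x)=1\}$ with $\deg q\le c$. The costs of successive restrictions add, since we can multiply the polynomials. A function *has degree $c$ on $S$* if it agrees on $S$ with a polynomial of degree at most $c$.

The *list degree* $\mathrm{ldeg}(f)$ is the least $D$ such that every nonempty $S$ can be restricted at cost $D$ to a set on which $f$ is constant. A single point can be isolated at cost $n$, so $\mathrm{ldeg}(f)\le n$ always.

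For $U\subseteq\{0,1\}^n$, let $P_d(U)$ be the vector space of functions on $U$ that have degree $d$ on $U$, and let $h_d(U)$ be its dimension. This is the *Hilbert function* of $U$. It is the rank of the matrix whose rows give the values of all monomials of degree at most $d$ at the points of $U$. Hence $h_d$ is monotone, and $h_d(U\cup V)\le h_d(U)+h_d(V)$.

**Lemma 6.** *For $1\le D\le n$, the functions of list degree at most $D$ can be PAC learned in time $\mathrm{poly}(M)$, where $M=\sum_{i\le D}\binom ni\le(en/D)^D$.*

**Proof of Lemma 6.** We construct a consistent list greedily, as in [21]. Let $S$ be the set of examples not yet covered. For each $b\in\{0,1\}$, use Gaussian elimination to find a basis for the polynomials of degree at most $D$ that vanish on all examples in $S$ labeled $1-b$. By the definition of list degree, for some $b$ some basis element $q$ is not identically zero on $S$. Append $(q,b)$ to the list, delete from $S$ the examples with $q=1$, and repeat until $S$ is empty.

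The polynomial $q$ is nonzero on the old set and zero on the new one, so each round decreases $h_D(S)$. The list therefore has at most $M$ entries. There are $2^{O(M^2)}$ such lists, and Fact 5 applies. ■

The ingredients of Lemma 6 are familiar. It is closely related to the algorithm of Helmbold, Sloan and Warmuth for nested differences [15], and a single round is a linearization attack [3, 9]. When $S$ is the whole cube, the least cost of making $f$ constant is known as its algebraic immunity, or its certifying degree [18]. The difficulty is that distribution-free learning needs a bound for *every* $S$.

We will use three simple kinds of restriction.

**Fact 7.** *Let $S$ be nonempty, and suppose that the functions $g$, $g_i$, $\alpha_i$, $\beta_i$ all have degree $c$ on $S$.*

*(a) For any $x\in S$, we can make $g$ constant at cost $c$ while keeping $x$ in $S$.*

*(b) We can make $\prod_i g_i$ constant at cost $c$.*

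*(c) For a constant $w$, we can make $\beta_1+\alpha_1(\beta_2+\alpha_2(\cdots(\beta_m+\alpha_m w)\cdots))$ constant at cost $2c$.*

**Proof of Fact 7.** For (a), use the test $g+g(x)+1$. For (b), if some $g_i$ vanishes at a point of $S$, apply (a) at that point. Otherwise the product is already 1.

For (c), take the first $i$ for which $\alpha_i$ vanishes somewhere on $S$, and make $\alpha_i$ equal to 0. The expression becomes $\beta_1+\dots+\beta_i$. If there is no such $i$, it equals $\beta_1+\dots+\beta_m+w$. In either case (a) finishes the job. ■

## 3 Learning circuits with parity gates via polynomial decision lists

### 3.1 Depth-four circuits

The argument of [14] for sparse polynomials branches on a variable that occurs in many long monomials. Products of general polynomials need not share any factors, so a different idea is required.

We start from Razborov's approximation of a large AND by a few linear combinations of its inputs [20]. The usual analysis shows that the approximation errs on a small fraction of the points. That does not suffice, because a small fraction of a large sample can still have full rank. We will instead choose the combinations so that the error set has small *Hilbert function*. The use of Hilbert functions in circuit complexity goes back to Smolensky [24], and the monomial basis in the next proof is standard (see e.g. [19]).

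**Lemma 8.** *For every $U\subseteq\{0,1\}^n$ and $1\le d\le n$, we have $h_{d-1}(U)\ge\frac d{n+1}\,h_d(U)$.*

**Proof of Lemma 8.** Order the monomials $x^A=\prod_{i\in A}x_i$ by degree, breaking ties by the value of $\sum_{i\in A}2^i$. Call a monomial *standard* if, as a function on $U$, it is not a sum of earlier monomials. The standard monomials of degree at most $j$ form a basis of $P_j(U)$.

If $x^B$ precedes $x^A$ and $i\notin A$, then $x^{B\cup\{i\}}$ precedes $x^{A\cup\{i\}}$. So a multiple of a nonstandard monomial is nonstandard. Equivalently, every divisor of a standard monomial is standard.

Each of the $h_d(U)-h_{d-1}(U)$ standard monomials of degree $d$ thus has $d$ standard divisors of degree $d-1$. Each monomial of degree $d-1$ divides $n-d+1$ monomials of degree $d$. Hence
$$d\,\bigl(h_d(U)-h_{d-1}(U)\bigr)\le(n-d+1)\,h_{d-1}(U),$$
which rearranges to the claim. ■

For $k\le d\le n$, put
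$$\kappa=\frac12\left(\frac{d-k+1}{n+1}\right)^k .$$

**Lemma 9.** *Let $W$ be a vector space of polynomials of degree at most $k$ with no common zero in $U$. Then some $r\in W$ satisfies*
$$h_d(U\cap\{r=0\})\le(1-\kappa)\,h_d(U).$$

**Proof of Lemma 9.** Choose $B\subseteq U$ to index a basis of the rows of the degree-$(d-k)$ evaluation matrix. Every function on $B$ then has degree $d-k$ on $B$. Applying Lemma 8 $k$ times gives $|B|=h_{d-k}(U)\ge2\kappa\, h_d(U)$.

A uniformly random $r\in W$ equals 1 at each point of $U$ with probability $1/2$. Fix an $r$ that equals 1 on at least half of $B$. Looking at the values on those points shows that the space $r\cdot P_{d-k}(U)$ has dimension at least $|B|/2\ge\kappa\, h_d(U)$. This space lies in the kernel of the surjective restriction map $P_d(U)\to P_d(U\cap\{r=0\})$. ■

We can now simplify all of the products at once.

**Lemma 10.** *Let each of $g_1,\dots,g_s$ be a product of polynomials of degree at most $k$ in $n$ variables, and let $d\ge k$ be an integer. Every nonempty $S$ can be restricted at cost $d$ to a set on which every $g_i$ has degree $kt$, where*
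$$t=\left\lceil 2\left(\frac{n+1}{d-k+1}\right)^k\ln 2s\right\rceil .$$

**Proof of Lemma 10.** If $d>n$ we isolate a point, so assume $d\le n$. Consider one product $g_i=\prod_j p_{ij}$, and let $W$ be the span of the polynomials $p_{ij}+1$. The common zeros of $W$ are exactly the points where $g_i=1$.

Let $U_0=\{x\in S:g_i(x)=0\}$. Apply Lemma 9 repeatedly to obtain $r_1,\dots,r_t\in W$ and sets $U_j=U_{j-1}\cap\{r_j=0\}$ with
$$h_d(U_t)\le(1-\kappa)^t\,h_d(S)\le\frac{h_d(S)}{2s}.$$
The polynomial $\prod_{j\le t}(1+r_j)$ has degree at most $kt$ and agrees with $g_i$ on $S\setminus U_t$.

Let $E$ be the union of the sets $U_t$ over all $s$ products. By subadditivity, $h_d(E)\le h_d(S)/2<h_d(S)$. So the restriction map $P_d(S)\to P_d(E)$ has a nonzero kernel: some polynomial $q$ of degree at most $d$ vanishes on $E$ but not on all of $S$. Restrict to $q=1$. ■

**Proof of Theorem 1.** Let $a=(k(n+1)^k\ln 2s)^{1/(k+1)}$, and apply Lemma 10 with $d=\lceil a\rceil+k-1$. Then $kt\le 2a+k$. On the restricted set, $f=\sum_i g_i$ has degree $kt$, and Fact 7(a) makes it constant. Therefore
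$$\mathrm{ldeg}(f)\le\min\{n,\ 3a+2k\}=O\bigl((n^k\log s)^{1/(k+1)}\bigr).$$
The implied constant is absolute. Indeed, $k^{1/(k+1)}\le2$, and either $k\le\sqrt n\le a$ or else $a=\Omega(n)$.

The first claim now follows from Lemma 6. If $s=\mathrm{poly}(n)$ and $k=o(\log n)$, the degree bound $D$ is $o(n)$, and so $(en/D)^D=2^{o(n)}$. ■

By Fact 7(b), the same bound holds if the top gate is an OR, that is, for unions of $s$ varieties defined in degree $k$. The exponent $k/(k+1)$ also appears in bounds on the real approximate degree of width-$k$ CNF formulas [23, 8]. Those bounds give algorithms for an OR of such formulas, but they do not allow parity gates at the top or at the bottom.

### 3.2 Constant-depth circuits

Bun, Kothari and Thaler [7] used real approximating polynomials to learn linear-size AND/OR circuits of depth $\Delta$ in time $2^{\tilde O(n^{1-2^{-\Delta}})}$, even agnostically. Theorem 3 shows that in the PAC model the same exponent is achievable with unlimited parity gates. We apply Lemma 10 one level at a time, treating the gates already simplified as new variables.

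**Proof of Theorem 3.** Replace OR gates by AND gates using negations. The *level* of an AND gate is the largest number of AND gates on a path ending at it. A gate of level $j$ is a product of affine functions of the inputs and of the gates of lower level.

Put $\nu=n+s$, $\lambda=\ln 2s\ge1$ and $T=9\lambda\, n^{1/2}\nu^{1/2-2^{-\Delta}}$. We show that the list degree is at most $(\Delta+1)T$, and for this we may assume $T\le n$. Define
$$u=9\lambda\nu/T,\qquad D_0=1,\qquad D_1=9\lambda n/T,\qquad D_j=uD_{j-1}^2\quad(j\ge2).$$
The $D_j$ increase, and $uD_\Delta=(uD_1)^{2^{\Delta-1}}=\nu$. Hence $D_j\le T$ for all $j\le\Delta$.

Suppose that all gates of level less than $j$ have degree $D_{j-1}$ on the current set $S$. Let $Y(x)\in\{0,1\}^{\nu_j}$ list the bits of $x$ and the values of those gates, so that $\nu_1=n$ and $n\le\nu_j\le\nu$. Apply Lemma 10 to the set $Y(S)$ and the gates of level $j$, with $k=1$ and $d=\lfloor T/D_{j-1}\rfloor\ge T/(2D_{j-1})$. The resulting value of $t$ satisfies
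$$t\le 8\lambda\nu_jD_{j-1}/T+1\le9\lambda\nu_jD_{j-1}/T.$$

Now substitute for each coordinate of $Y$ a polynomial of degree at most $D_{j-1}$ that agrees with it on $S$. This gives a restriction of $S$ at cost $dD_{j-1}\le T$, after which every gate of level $j$ has degree $tD_{j-1}\le D_j$.

After $\Delta$ rounds the output, which is affine in the inputs and the AND gates, has degree $T$ on $S$. Fact 7(a) makes it constant, and Lemma 6 gives the theorem. ■

For $\Delta=2$ the running time is $2^{n^{1-\Omega(1)}}$ whenever $s\le n^{2-\Omega(1)}$. Corollary 15 will show that the quadratic threshold cannot be improved.

### 3.3 Formulas over the full binary basis

In these formulas a gate may compute any function of two bits, and the size is the number of leaves. Servedio and Tan [22] obtained nontrivial savings over $2^n$ for this class using Nečiporuk's method. Kabanets *et al.* [16] learn AND/OR formulas of size $n^{2-\Omega(1)}$ with parities at the leaves in time $2^{O(n/\log n)}$. Their method needs the target to correlate with a parity. This fails once XOR gates are allowed inside the formula, as the inner product function shows.

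Our plan is to find a range of subformula sizes in which the formula can cheaply be turned into a collection of large conjunctions.

**Proof of Theorem 4.** We show that a formula with $s$ leaves, each an affine function, has list degree $O(s\log\log s/\log s)$. Both claims then follow from Lemma 6. We may assume that $s$ is large and that every gate is an AND or an XOR, up to negations of its inputs and output. Write $|v|$ for the number of leaves below a node $v$.

Fix a nonempty $S$ and a point $x\in S$. Call an AND gate *blocked* if one of its two (possibly negated) inputs is 0 at $x$, and choose one such child as its *blocker*. Define two quantities, both equal to 1 at the leaves:

- $d(v)$ is the sum of the children's values at an AND gate, and their maximum at an XOR gate.
- $c(v)$ is the blocker's value at a blocked gate, and the sum of the children's values at any other gate.

By induction, $v$ has degree at most $d(v)\le|v|$, and fixing some $c(v)$ leaves to their values at $x$ forces $v=v(x)$. By Fact 7(a), we can therefore *hold* $v$ at the value $v(x)$ at cost $\min\{d(v),c(v)\}$, keeping $x$ in $S$.

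The *spare* child of an XOR gate is a child $w$ with the smaller value of $d$, and the *price* of the gate is $d(w)$. The spare child of a blocked gate is the child $w$ other than the blocker, and the price is $c(w)$. By telescoping, the prices of the XOR gates sum to $s-d(\mathrm{root})$, and those of the blocked gates sum to $s-c(\mathrm{root})$. So the total price is at most $2s$.

Let $L=\lceil\log s\rceil$ and $J=\lfloor\log s/(2\log L)\rfloor$. The $J$ intervals $(L^{2j},L^{2j+2}]$ with $0\le j<J$ are disjoint. For one of them, say $(b,L^2b]$, the gates $v$ with $|v|$ in the interval have total price at most $2s/J$. Hold the spare children of all these gates.

We claim that now, for every $v$ with $|v|\le L^2b$, the indicator of the event $v=v(x)$ is on $S$ a product of functions of degree $b$. This is clear if $|v|\le b$. For larger $v$ we use induction:

- At an XOR gate, the indicator equals that of the child that is not spare.
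- At a blocked gate, it is either identically 1 or equal to that of the blocker.
- At an unblocked AND gate, it is the product of the indicators of the two children.

Call a node *big* if $|v|>L^2b$, and call a maximal subformula that is not big a *piece*. At most $s/(Lb)$ pieces have more than $Lb$ leaves. By the claim and Fact 7(b), we can make all of these constant at total cost $s/L$. (We no longer need to keep $x$ in $S$.) Every piece now has degree $Lb$ on $S$. Since $s\ge L^2b$, we are done if the root is itself a piece.

Otherwise the big nodes form a tree with at most $s/(L^2b)$ minimal nodes. Split this tree into fewer than $2s/(L^2b)$ paths, so that the lowest node of each path has zero or two big children and every other node has exactly one. We process the paths from the bottom up, making the top node of each one constant.

When we reach a path, both inputs of its lowest node have degree $Lb$ on $S$, so that node can be made constant at cost $2Lb$. Each higher node maps the value $w$ of its big child to $\alpha w+\beta$, where $\alpha$ and $\beta$ are functions of a single piece. By Fact 7(c), the top node can be made constant at a further cost of $2Lb$.

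The total cost is at most $2s/J+s/L+8s/L=O(s\log\log s/\log s)$. ■

Majority has list degree $\Omega(n)$, so this argument also recovers the $\Omega(n\log n)$ formula lower bound of Fischer, Meyer and Paterson [11] up to a $\log\log n$ factor. We do not know the right answer for learning:

**Question 11.** *Can linear-size formulas over the full binary basis be PAC learned in time $2^{n^{1-\Omega(1)}}$?*

## 4 A matching lower bound: steerable functions

### 4.1 Hardness via steerable functions

In the problem $\mathrm{LPN}(N,\eta)$, a secret $u\in\{0,1\}^N$ is chosen uniformly. Each sample is a pair $(a,\langle a,u\rangle+e)$, where $a$ is uniform and $e=1$ with probability $\eta$. The *advantage* of a circuit is the difference between its acceptance probabilities on a sequence of such samples and on a sequence of uniformly random pairs.

For polynomially small $\eta$, the best known attacks take time $2^{\Theta(\eta N)}$, essentially by guessing $N$ noiseless equations [10]. Assumptions of the following kind are common in cryptography; see e.g. [1, 27].

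**Assumption 12.** *For every $\beta>0$ there is a $c>0$ such that, for all large $N$ and all $\eta$ with $N^{\beta-1}\le\eta\le N^{-\beta}$, no circuit of size $2^{c\eta N}$ has advantage $\frac1{5N}$ or more on $\mathrm{LPN}(N,\eta)$.*

Following Kearns and Valiant [17], we prove hardness by placing a decryption function in the concept class. LPN lets us encrypt a string so that the key holder recovers a noisy copy of it by a linear map [12]. To get correctly labeled examples, the concept must remove this noise with exponentially small probability of failure. This is hard to arrange with a parity gate at the top, since a change in any one product flips the output.

The way around this is that the party generating an example sees each noise bit as it occurs and can react to it. What we need is thus a one-bit code for a channel with feedback, in the sense of Berlekamp [4], with a very simple decoder.

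Call $g:\{0,1\}^N\to\{0,1\}$ *$R$-steerable* if it has a strategy $\pi$ with the following property. Given a target bit $y$ and a prefix $z_{<j}=(z_1,\dots,z_{j-1})$, the strategy proposes a bit $\pi(y,z_{<j})$. An *error* is a position $j$ with $z_j\ne\pi(y,z_{<j})$. We require $g(z)=y$ for every $z$ with fewer than $R$ errors.

**Lemma 13.** *Let $g:\{0,1\}^N\to\{0,1\}$ be $R$-steerable by a strategy with circuits of size $\tau_0$. Suppose that the functions*
$$f_U(a,b)=g(b+Ua),\qquad a,b\in\{0,1\}^N,\quad U\in\{0,1\}^{N\times N},$$
*can be PAC learned in time $\tau\le2^R/20$. Then some circuit of size $\mathrm{poly}(\tau,\tau_0,N)$ has advantage at least $\frac1{5N}$ on $\mathrm{LPN}(N,\eta)$, where $\eta=R/(6N)$.*

**Proof of Lemma 13.** Choose the rows $u_1,\dots,u_N$ of $U$ independently and uniformly. To generate an example, choose $a$ and a bit $y$ uniformly. For $j=1,\dots,N$ put
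$$z_j=\pi(y,z_{<j})+e_j,\qquad b_j=z_j+\langle a,u_j\rangle,$$
where the $e_j$ are independent and equal 1 with probability $\eta$. Output $((a,b),y)$. Since $b+Ua=z$, the label equals $f_U(a,b)$ unless at least $R$ of the $e_j$ are 1. That event has probability at most $\binom NR\eta^R\le(e/6)^R\le2^{-R}$.

For $0\le j\le N$, let $H_j$ be the following experiment. Choose $U$ and generate $\tau+1$ examples, replacing $b_{j+1},\dots,b_N$ in each by fresh uniform bits. Run the learner on the first $\tau$ examples, and accept if its hypothesis predicts the label of the last one. If the time bound is exceeded, use the prediction 0.

In $H_0$ the labels are independent of everything else, so the acceptance probability is $1/2$. In $H_N$, for each $U$, the points $(a,b)$ are independent draws from a fixed distribution. All of their labels agree with $f_U$ except with probability $(\tau+1)2^{-R}\le1/10$. So $H_N$ accepts with probability at least $1-\epsilon-\delta-1/10=7/10$. Hence for some $j$, the acceptance probabilities of $H_{j-1}$ and $H_j$ differ by at least $\frac1{5N}$.

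The distinguisher chooses $u_1,\dots,u_{j-1}$ itself. From each challenge pair $(a,v)$ it builds an example as follows. It generates $y$, $z_{<j}$ and $b_1,\dots,b_{j-1}$ as above, sets $b_j=v+\pi(y,z_{<j})$, and chooses the remaining bits uniformly. If $v=\langle a,u\rangle+e$, this is $H_j$ with $u_j=u$. If $v$ is uniform, it is $H_{j-1}$. Fixing the distinguisher's coins gives the circuit. ■

Golowich, Moitra and Rohatgi [13] prove the hardness of LPN with weakly dependent noise and a single secret. Here each position has its own secret, which is why a plain hybrid argument allows arbitrary dependence on the earlier noise.

### 4.2 Constructing steerable sums of products

**Lemma 14.** *Fix $k\ge1$. For all large $N$ and every integer $1\le\sigma\le N/(\log N)^{k+1}$, there is an $R$-steerable function $g$ on $N$ variables with $R=\Theta((N^k\sigma)^{1/(k+1)})$. It is a sum of at most $N2^\sigma$ products, each consisting of one variable and at most $N$ ORs of $k$ variables. Its strategy has circuits of size $2^\sigma\mathrm{poly}(N)$.*

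The function will be a running sum, and the strategy will propose 1 while the sum is wrong and 0 while it is right. Each stage offers a chance to correct the sum. Once the sum is right, blocks of zeros switch off future stages in intervals of growing length. Undoing a block takes as many errors as the number of stages it controls.

**Proof of Lemma 14.** Let $R$ be the largest power of two not exceeding $c_0(N^k\sigma)^{1/(k+1)}$, where $c_0>0$ is a small constant depending on $k$. Note that $R\le c_0N/\log N$. Put
$$2^\ell=4R,\qquad m=2^\ell-1,\qquad K=\lceil6\log N\rceil,$$
$$\rho_h=1+\left\lceil\bigl(5\cdot2^{(\ell+h)/2}/\sigma\bigr)^{1/k}\right\rceil\qquad(0\le h<\ell).$$

*The variables.* There are $m$ stages. For stage $i$, let $r_i=2^h$ be the largest power of two dividing $i$. The stage consists of a *block* $B_i$ of $(k+\rho_h)r_i$ variables, followed by $K$ *switch* variables $z_{i,1},\dots,z_{i,K}$. The block $B_i$ *controls* the stages in
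$$I_i=\{i,i+1,\dots,i+r_i-1\}\subseteq\{1,\dots,m\}.$$
Intervals of the same length are disjoint, so each stage is controlled by at most one block for each $h$.

There are $2^{\ell-h-1}$ blocks with $r_i=2^h$. Also $\rho_h\le2+(20R/\sigma)^{1/k}2^{-(\ell-h)/(2k)}$, and $\sum_{j\ge1}2^{-j/(2k)}\le3k$. The number of variables is therefore
$$mK+2R\sum_{h<\ell}(k+\rho_h)\le4RK+2R(k+2)\ell+6kR(20R/\sigma)^{1/k}.$$
This is at most $N$ if $c_0$ is small enough. We pad with unused variables.

*The function.* A *random test* on $B_i$ is obtained by choosing $r_i$ disjoint $k$-subsets of $B_i$ uniformly at random and taking the product of their ORs. Such a test is 0 whenever $B_i$ contains fewer than $r_i$ ones. A *random term* for stage $j$ is the product of independent random tests, one on each block that controls $j$.

For each switch $z_{j,t}$, independently draw $2^\sigma$ random terms for stage $j$, keep each with probability $1/2$, and let $G_{j,t}$ be the sum of those kept. Define
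$$g=\sum_{j=1}^m\sum_{t=1}^K z_{j,t}\,G_{j,t}.$$
There are at most $mK2^\sigma\le N2^\sigma$ products, each with at most $m\le N$ ORs.

Note that $G_{j,t}$ depends only on variables preceding $z_{j,t}$. The *running sum* of a prefix is the sum of $z_{j,t}G_{j,t}$ over the switches in that prefix. The strategy proposes 1 if the running sum differs from $y$, and 0 otherwise. It has circuits of size $2^\sigma\mathrm{poly}(N)$.

*A property of the random choices.* Let $Z$ be a set of fewer than $R$ block variables. We use three terms, all relative to $Z$:

- The block $B_i$ is *overrun* if $|Z\cap B_i|\ge r_i$.
- A stage is *covered* if some overrun block controls it.
- An uncovered stage $j$ is *dead* if $G_{j,1},\dots,G_{j,K}$ all vanish when the variables in $Z$ are set to 0 and all other block variables are set to 1.

We claim that with high probability, every such $Z$ has fewer than $R$ dead stages.

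Fix $Z$ and a block $B_i$ that is not overrun, with $r_i=2^h$. Generate a random test by drawing its $kr_i$ variables one at a time. At each draw more than $\rho_hr_i$ variables remain, of which fewer than $r_i$ lie in $Z$. So each $k$-subset falls inside $Z$ with conditional probability at most $\rho_h^{-k}\le1/2$. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$, the test equals 1 with probability at least $4^{-2^h\rho_h^{-k}}$. Moreover,
$$\sum_{h<\ell}2^h\rho_h^{-k}\le\frac\sigma5\sum_{h<\ell}2^{-(\ell-h)/2}\le\frac\sigma2 .$$

A random term for an uncovered stage $j$ thus equals 1 with probability at least $2^{-\sigma}$. So at least one of the $2^\sigma$ terms drawn for $G_{j,t}$ equals 1 with probability at least $1-1/e$, and in that case $G_{j,t}$ is a uniform bit. It follows that stage $j$ is dead with probability at most $0.7^K\le N^{-3}$, independently of the other stages.

The probability that $Z$ has $R$ or more dead stages is then at most $m^RN^{-3R}\le N^{-2R}$. There are at most $N^R$ sets $Z$, so the claim holds with probability at least $1-N^{-R}$. Fix a choice of $g$ for which it holds.

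*The strategy succeeds.* Suppose that $z$ has fewer than $R$ errors and yet $g(z)\ne y$. Let $Z$ be the set of block variables at which errors occur, let $e_1=|Z|$, and let $e_2$ be the number of errors at switches. Then $e_1+e_2\le R-1$, and
$$\sum_{B_i\text{ overrun}}r_i\le e_1. \tag{1}$$
Let $A$ be the set of stages at whose start the running sum equals $y$. We will use the following observation twice.

$(\ast)$ *If $i\in A$ and $B_i$ is not overrun, then the running sum equals $y$ throughout the stages in $I_i$.*

Indeed, the strategy proposes 0 on all of $B_i$, so $B_i$ contains fewer than $r_i$ ones. Hence $G_{j,t}=0$ for all $j\in I_i$ and all $t$.

We first show that $|A|\le e_1$. Let $i\in A$ with $B_i$ not overrun, and put $i'=i+r_i$. Since the final sum is wrong, $(\ast)$ shows that $i'\le m$ and $i'\in A$. Also $r_{i'}\ge2r_i$. Repeating this step, from any $i\in A$ we reach an overrun block $B_{i^*}$. Because the step lengths at least double, $0\le i^*-i<r_{i^*}$. Each overrun block $B_{i^*}$ therefore accounts for at most $r_{i^*}$ elements of $A$, and (1) gives $|A|\le e_1$.

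Next consider a stage $j\notin A$ that is neither covered nor dead and has no error at its switches. No block $B_i$ controlling $j$ has $i\in A$, since $(\ast)$ would then give $j\in A$. So the strategy proposed 1 throughout every such block, and the zeros in these blocks are exactly their variables in $Z$. As $j$ is not dead, some $G_{j,t}$ equals 1. The first such switch is set to 1 and corrects the running sum, and the later switches of the stage are set to 0. Since the final sum is wrong, $j<m$ and $j+1\in A$.

Every stage is therefore of at least one of the following kinds:

- it is in $A$ (at most $e_1$ stages);
- it immediately precedes a stage in $A$ (at most $e_1$ stages);
- it is covered (at most $e_1$ stages, by (1));
- it has an error at a switch (at most $e_2$ stages);
- it is dead (at most $R-1$ stages).

Thus $m\le3e_1+e_2+R-1\le4R-4$, which contradicts $m=4R-1$. ■

### 4.3 Optimality of the decision list algorithm

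**Proof of Theorem 2.** Let $N=\lfloor n/2\rfloor$ and $\sigma=\lfloor\log(s/N)\rfloor$. Since $s\ge n^2$, we have $\sigma=\Theta(\log s)$. Since $\sigma\le n^{1-\gamma}$, Lemma 14 applies for large $n$. It gives an $R$-steerable function $g$ with $R=\Theta((n^k\log s)^{1/(k+1)})$.

An OR of $k$ affine functions is a polynomial of degree at most $k$, so every function $g(b+Ua)$ belongs to $C_k(n,s)$. The noise rate $\eta=R/(6N)=\Theta((\sigma/N)^{1/(k+1)})$ lies in the range covered by Assumption 12 for $\beta=\min\{1/3,\gamma/(2k+2)\}$.

Suppose that $C_k(n,s)$ can be learned in time $\tau$. If $\tau>2^R/20$ we are done. Otherwise Lemma 13 and Assumption 12 give $\mathrm{poly}(\tau,2^\sigma,N)\ge2^{cR/6}$. Both $\sigma$ and $\log N$ are $o(R)$, so $\tau=2^{\Omega(R)}$. ■

The same construction locates the threshold in Theorem 3 for AND-depth two.

**Corollary 15.** *Under Assumption 12, there is no $\alpha<1$ for which circuits of AND-depth 2 with $n^2$ AND/OR gates can be PAC learned in time $2^{O(n^\alpha)}$.*

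**Proof of Corollary 15.** Choose $k$ with $k/(k+1)>\alpha$, and repeat the preceding proof with $\sigma=1$. The hard functions have AND-depth 2 and at most $2N(N+1)\le n^2$ AND/OR gates. Learning them requires time $2^{\Omega(n^{k/(k+1)})}$. ■

For list degree itself, no assumption is needed.

**Proposition 16.** *Every $R$-steerable function has list degree at least $R$. Hence, for $k$ and $s$ as in Theorem 2, the largest list degree in $C_k(n,s)$ is $\Theta((n^k\log s)^{1/(k+1)})$.*

**Proof of Proposition 16.** Let $q$ be a nonzero multilinear polynomial such that $g$ is constant on $\{q=1\}$, and let $y$ be the opposite value. Fix the variables in order, following the strategy's proposal for target $y$ unless doing so would make $q$ identically zero.

In that exceptional case the current polynomial is divisible by a literal of the current variable, so making an error keeps it nonzero and lowers its degree by one. We therefore reach a point $z$ with $q(z)=1$, and hence $g(z)\ne y$, after at most $\deg q$ errors. Thus $\deg q\ge R$. The second statement follows from Lemma 14 and the proof of Theorem 1. ■

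For $k=1$ the function in Lemma 14 is a sum of monomials. So the degree $(n\log s)^{1/2}$ obtained in [14] for sparse polynomials is optimal up to a constant factor, even when arbitrary polynomials are allowed as tests.

Our computational lower bound, however, needs the hidden linear map $U$, and it does not apply to polynomials that are sparse in the given variables. For that class, the lower bounds known from standard assumptions are at most quasipolynomial [26]. Subexponential hardness follows from the conjectured security of a weak pseudorandom function of Boyle *et al.* [6], which is not known to follow from LPN.

**Question 17.** *Does Assumption 12 imply that PAC learning $\mathrm{poly}(n)$-sparse $GF_2$ polynomials requires time $2^{n^{\Omega(1)}}$?*
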